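# GRAPHBRIDGE FROM ONE RESIDUAL INEQUALITY: A SHORT PROOF OF THE TRANSFER GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor fitted on the leading eigenvectors of a noisy graph suffers both sampling error and graph error. The main theorem of GraphBridge bounds their combined effect on a transported feature and on target risk. Its proof passes through the Davis–Kahan theorem, an alignment of bases, and an unproved perturbation lemma for least squares. We give a self-contained proof that obtains both bounds from one inequality for the fitted residual. It aligns no bases and inverts no Gram matrix, and it removes the bridge dimension $k$ from the graph-error term. Read literally, the original statement fails in three situations, which we exhibit on three-node graphs. We prove a finite-sample version that gives the stated rates, with probability $1-o(1)$, once those situations are excluded.

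## 1 INTRODUCTION

Two datasets with no variables in common can still share a representation if their variables attach to the same knowledge graph. GraphBridge (Anonymous, 2027), cited below as [GB], uses the leading $k$ eigenvectors of a filtered graph for this purpose. It regresses a source-only feature on that representation, evaluates the fit in the target domain, and trains a target predictor. Its main result, Theorem 4.2, bounds the errors of the transported feature and the predictor. Its Theorem 4.1 supplies recovery of the representation.

The proof in [GB] treats the learned design matrix as a perturbation of the true one. This requires rotating one basis onto the other and controlling the inverse of a perturbed Gram matrix. We use the residual instead. It is orthogonal to the learned design, so it is nearly orthogonal to the true design. One inner product turns this observation into the error bound.

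**Contributions.** First, we derive both parts of the main theorem from a single deterministic inequality, valid at every level of graph noise. Second, we prove every ingredient, including the spectral and tail estimates, using only textbook matrix factorizations and Weyl's eigenvalue inequality. Third, we improve the graph term from $k\eta_W^2/\mathrm{gap}^2$ to $\eta_W^2/\mathrm{gap}^2$ and give an explicit failure probability. Fourth, we show by counterexample that the original wording needs the qualifications we attach to it.

**Relation to Existing Work.** Apart from [GB], the closest result is Theorem 4 of Tripuraneni et al. (2021). It bounds regression error on an estimated subspace by the squared sine of the subspace angle plus $k/n$, up to logarithms. That proof assumes an isotropic sub-Gaussian design and analyzes the inverse of the learned Gram matrix. Here the design is assumed well conditioned only on the true subspace. Le and Li (2022) use projectors to study regression with a noisy network, whose nodes are observations rather than features.

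Our individual tools are classical. Residual orthogonality is central to least-squares perturbation theory (Wedin, 1973). Lemma C.1 is a known variant of the theorem of Davis and Kahan (1970); see Yu et al. (2015) and Duchi et al. (2022, Theorem 2.1). We prove it by the standard device of testing on a singular pair. The tail estimate uses Gaussian averaging as in Hsu et al. (2012). From [GB] we keep the margin argument for selection and the observation, in its Remark 2, that the transported feature lies in the span of the bridge features.

## 2 Problem Setup

**Learning Setting.** We study the estimator analyzed in [GB], which has hard anchors, hard gates and squared loss. In domain $d\in\{S,T\}$, each of $p_d$ raw variables is assigned to one of $M$ node families or discarded. Summing within families gives a feature vector $u\in\mathbb R^M$. A gate then selects a set $\widehat{\mathcal M}$ of families. Zeroing the other rows and columns of a given symmetric graph matrix $G^L$ produces $\widehat W$, an estimate of a symmetric matrix $W^\star$.

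Let $\widehat B,B^\star\in\mathbb R^{M\times k}$ hold orthonormal leading eigenvectors of these two matrices. With $u$ computed from the true anchors, the source-only feature and the target label are

$$F=u^\top B^\star\theta^\star+\varepsilon^{(S)},\qquad Y=u^\top B^\star(\beta^\star+\gamma^\star\theta^\star)+\varepsilon^{(T)}.$$

Let $\mathcal E$ be the event that all anchors and gates are correct. On $\mathcal E$, the estimator regresses $F$ on $\widehat B^\top u$ over $n_S$ source subjects, obtaining $\widehat\theta$. It then regresses $Y$ on $(\widehat B^\top u,\ u^\top\widehat B\widehat\theta)$ over $n_T$ target training subjects, obtaining $\widehat f_1$. Both fits are ordinary least squares.

**Challenges.** The matrices $\widehat B$ and $B^\star$ can be far apart even when their column spaces agree. The learned design can be singular although the true design is well conditioned. The source responses also enter the gate, so the learned basis can depend on the regression noise.

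## 3 Method: Testing the Residual

The proof has two stages, both carried out in $\mathbb R^M$. Write $V,\widehat V$ for the column spaces of $B^\star,\widehat B$, and $P,\widehat P$ for their orthogonal projectors.

**Stage 1: Compare the subspaces.** Evaluating $W^\star-\widehat W$ on one pair of unit vectors shows that every unit vector of either subspace lies within $2\eta_W/\mathrm{gap}$ of the other subspace (Lemma C.1). Here $\eta_W$ bounds the graph error and $\mathrm{gap}$ is the eigengap of $W^\star$.

**Stage 2: Treat both regressions at once.** A target predictor has the form $u^\top\widehat B(\beta+\gamma\widehat\theta)$, and its coefficient vector ranges over exactly $\widehat V$. Hence on $\mathcal E$ each domain computes a least-squares coefficient $\widehat w_d\in\widehat V$ for a true coefficient in $V$:

$$w_S=B^\star\theta^\star,\qquad w_T=B^\star(\beta^\star+\gamma^\star\theta^\star).$$

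If there are several minimizers, we take the shortest $\widehat w_d$. Lemma C.2 bounds $\widehat w_d-w_d$. The noise enters that bound only through its norm and its projection on the true design, so its dependence on $\widehat V$ does not matter.

## 4 Theoretical Analysis

Theorems 4.1 and 4.2 correspond to the results with the same numbers in [GB]. The proof of the second does not use the first. All proofs are in Section C.

**Notation and oracle objects.** Unmarked norms are Euclidean or operator norms. Let $U_d\in\mathbb R^{n_d\times M}$ have the true-anchor feature vectors as rows, and put

$$A_d=U_d/\sqrt{n_d},\qquad H_d^\star=U_dB^\star,\qquad \rho=2\eta_W/\mathrm{gap}.$$

On $\mathcal E$ the learned design is $\widehat H_d=U_d\widehat B$. The oracle is $f^\star(u)=u^\top w_T$, and $R_T$ is the risk on a fresh target subject. The transport error and the excess risk are

$$\mathrm{Err}_S=\|A_T(\widehat w_S-w_S)\|^2,\qquad \mathrm{Err}_T=R_T(\widehat f_1)-R_T(f^\star).$$

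The main theorem of [GB] asserts that $\mathrm{Err}_d\le C\delta_d$ on $\mathcal E$ with probability $1-o(1)$, where

$$\delta_S=\frac{k}{n_S}+\frac{k\eta_W^2}{\mathrm{gap}^2},\qquad \delta_T=\frac{k+1}{n_T}+\delta_S .$$

**Informal assumptions.** Selection scores concentrate and stay clear of their thresholds. The features have bounded second moments and are well conditioned on $V$. The true coefficients are bounded, the noise is sub-Gaussian, and the target noise is uncorrelated with the features. Section B states these conditions and defines their constants.

**Theorem 4.1 (Recovery of the substrate).** *Under Assumptions B.1–B.3,*

$$\mathbb P(\widehat{\mathcal M}\ne\mathcal M^\star)\le \varepsilon_F:=6Me^{-c_Fn_{\rm gate}\Delta_F^2},$$

$$\mathbb P(\mathcal E^c)\le\varepsilon_F+2(p_S+p_T)Me^{-\min\{\Delta_A^2,\Delta_0^2\}/(2\sigma_A^2)}.$$

*On $\mathcal E$, some orthogonal $Q$ satisfies, for both $d$,*

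$$\|\widehat B-B^\star Q\|_F\le\frac{2\sqrt{2k}\,\eta_W}{\mathrm{gap}},\qquad \frac1{n_d}\|\widehat H_d-H_d^\star Q\|_F^2\le 8\|A_d\|^2\frac{k\eta_W^2}{\mathrm{gap}^2}.$$

The last two constants are those of [GB, equations (25)–(26)].

**Theorem 4.2 (Transport error and excess risk).** *Under Assumptions B.3–B.5, fix $d\in\{S,T\}$ and $t>0$. On $\mathcal E$, outside an event of probability at most $\pi_0+e^{-t}+e^{-n_d}$,*

$$\mathrm{Err}_d\le C\left(\frac{k+t}{n_d}+\bigl(1+\|\widehat w_d\|^2\bigr)\frac{\eta_W^2}{\mathrm{gap}^2}\right),\tag{1}$$

*where $C$ depends only on $a,b,\sigma,K$. The term $\|\widehat w_d\|^2$ can be deleted in either of two cases:*

*(i) $\rho\le a/(4b)$;*

*(ii) every nonzero singular value of $A_d\widehat B$ is at least $\kappa>0$, in which case $C$ also depends on $\kappa$.*

Case (i) covers every regime in which the graph term tends to zero. Case (ii) permits any amount of graph noise and a rank-deficient learned design. Call the model *fixed* if subjects are i.i.d. within each domain and only the sample sizes vary.

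**Corollary 4.3 (The original rates).** *Under Assumptions B.3–B.5, let $n_S,n_T\to\infty$. Suppose that the model is fixed, or that (i) holds, or that (ii) holds with a fixed $\kappa$ on all of $\mathcal E$ but a part of probability $o(1)$. Then there is a constant $C$ such that, for every $s\ge1$,*

$$\mathbb P\bigl(\mathcal E\cap\{\mathrm{Err}_d>Cs\,\delta_d\}\bigr)\le e^{-s\,n_d\delta_d}+o(1).$$

*Thus $\mathrm{Err}_d=O_p(\delta_d)$ on $\mathcal E$. If $n_d\delta_d\to\infty$, then $\mathrm{Err}_d\le C\delta_d$ on $\mathcal E$ with probability $1-o(1)$.*

Dividing by $\mathbb P(\mathcal E)$, which Theorem 4.1 bounds from below, gives the form conditional on a correct substrate. The next result shows that the qualifications come from the statement itself.

**Proposition 4.4 (Limits of the original statement).** *The claim that $\mathrm{Err}_d\le C\delta_d$ with probability $1-o(1)$ can fail for every constant $C$, with $\mathbb P(\mathcal E)\to1$, if any one of the following is dropped:*

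1. *the condition $n_d\delta_d\to\infty$;*
2. *the requirement of a fixed model, (i), or (ii);*
3. *the condition $\mathbb E[\varepsilon^{(T)}u]=0$, even if the noise remains centered given the true bridge features.*

## 5 Conclusion

The two GraphBridge error bounds concern the same problem: least squares over a subspace close to the correct one. Testing the residual solves it without choosing coordinates. The resulting inequality also shows that large graph noise can break the stated rate only through a large fitted coefficient, which can be checked from the data.

## AI DISCLOSURE

An AI model wrote this paper, including its proofs.

## A Scope and Limitations

Like the theory in [GB], our results do not cover the soft gates or nonlinear predictors used in its experiments.

Two of its hypotheses need a precise reading. We take its bounded second moments of family features to mean both the empirical bound appearing in its equation (26) and the population bound used in its Section H.6. Its Assumption F.5 does not name the conditioning variables. For independent subjects, conditioning on the family features implies the noise conditions of our Assumption B.5. Conditioning only on the true bridge features is insufficient, by Proposition 4.4(3).

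## B Assumptions

These correspond to Assumptions F.1–F.6 of [GB], read as above. We do not need its assumption of sub-Gaussian design rows.

**Assumption B.1 (Anchors).** Each variable has $M$ scores, each a deterministic mean plus centered $\sigma_A^2$-sub-Gaussian noise. The variable goes to the highest-scoring family if that score reaches $\tau_A$, and is otherwise discarded. If it has a true family, that family's mean exceeds both $\tau_A$ and all competing means by at least $2\Delta_A>0$. If it has none, all its means are at most $\tau_A-2\Delta_0$, with $\Delta_0>0$.

**Assumption B.2 (Gates).** A family is selected when it passes one deterministic test and three threshold tests on estimated scores. Each estimate deviates from its population value by more than $x$ with probability at most $2e^{-c_Fn_{\rm gate}x^2}$. Here $n_{\rm gate}$ is the smaller of $n_S$ and the size of the target gating split. A family in $\mathcal M^\star$ passes the deterministic test and passes the three population tests with margin $2\Delta_F>0$. Every other family fails the deterministic test or fails a population test with that margin.

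**Assumption B.3 (Graph).** With eigenvalues in decreasing order, $\lambda_k(W^\star)-\lambda_{k+1}(W^\star)\ge\mathrm{gap}>0$. When $\widehat{\mathcal M}=\mathcal M^\star$, we have $\|\widehat W-W^\star\|\le\eta_W$.

**Assumption B.4 (Design).** There are constants $0<a\le b$ such that, outside an event of probability $\pi_0=o(1)$, both domains satisfy $\|A_d\|\le b$ and $\|A_dv\|\ge a\|v\|$ for all $v\in V$. A fresh target subject satisfies $\mathbb E[uu^\top]\preceq b^2I$.

**Assumption B.5 (Noise and coefficients).** For a constant $\sigma>0$, the noise vector $\varepsilon_d\in\mathbb R^{n_d}$ satisfies $\mathbb E[e^{x^\top\varepsilon_d}\mid H_d^\star]\le e^{\sigma^2\|x\|^2/2}$ for all $x$. A fresh target subject has square-integrable noise with $\mathbb E[\varepsilon^{(T)}u]=0$. For a constant $K$, we have $\|w_S\|,\|w_T\|\le K$.

In the notation of [GB], $a^2=c_-$ and $K=\max\{C_\theta,\ C_\beta+C_\gamma C_\theta\}$.

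## C Proofs of Main Results

Sections C.1, C.3 and C.4 form the complete proof of the main theorem.

### C.1 Auxiliary Lemma for the Subspaces

**Lemma C.1.** *Under Assumption B.3, on $\mathcal E$,*

$$\|(I-\widehat P)P\|\le\rho,\qquad\|(I-P)\widehat P\|\le\rho.\tag{2}$$

*Proof.* Let $s=\|(I-\widehat P)P\|\le1$, and assume $s>0$. A top singular pair consists of unit vectors $x\in V$ and $z\perp\widehat V$ with $(I-\widehat P)x=sz$ and $Pz=sx$. Since $W^\star x\in V$ and $\widehat Wz\perp\widehat V$,

$$\eta_W\ge z^\top(W^\star-\widehat W)x=s\,(x^\top W^\star x-z^\top\widehat Wz)\ge s\,\bigl(\lambda_k(W^\star)-\lambda_{k+1}(\widehat W)\bigr)\ge s\,(\mathrm{gap}-\eta_W).$$

The last step uses Weyl's inequality, $|\lambda_j(\widehat W)-\lambda_j(W^\star)|\le\|\widehat W-W^\star\|$. Hence $s\cdot\mathrm{gap}\le(1+s)\eta_W\le2\eta_W$. Exchanging the two matrices gives the second bound, because $\lambda_k(\widehat W)-\lambda_{k+1}(W^\star)\ge\mathrm{gap}-\eta_W$ as well. □

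### C.2 Proof of Theorem 4.1

By the margins, every gate is correct if all $3M$ estimated scores are within $\Delta_F$ of their population values. Every anchor is correct if all $(p_S+p_T)M$ score noises are smaller than $\min\{\Delta_A,\Delta_0\}$ in absolute value. Union bounds give the two probability estimates.

Take a polar decomposition $B^{\star\top}\widehat B=QS$, where $0\preceq S\preceq I$. By (2),

$$(\widehat B-B^\star Q)^\top(\widehat B-B^\star Q)=2(I-S)\preceq2(I-S^2)=2\widehat B^\top(I-P)\widehat B\preceq2\rho^2I_k .$$

Taking the trace gives the first norm bound. The second follows from $\widehat H_d-H_d^\star Q=U_d(\widehat B-B^\star Q)$. □

### C.3 Auxiliary Lemma for the Residual

**Lemma C.2.** *Assume (2). Let $\|A\|\le b$ and $\|Av\|\ge a\|v\|$ for all $v\in V$, where $0<a\le b$. Let $y=Aw+\xi$ with $w\in V$, and let $\Pi$ be the orthogonal projector onto $AV$. Every minimizer $\widehat w$ of $\|y-Ax\|$ over $x\in\widehat V$ satisfies*

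$$a\|\widehat w-w\|\le\|\Pi\xi\|+b\rho\left(\frac{\|y\|}{a}+2\|\widehat w\|\right).$$

*Proof.* Write $\widehat w-w=v+z$, with $v=P\widehat w-w\in V$ and $z=(I-P)\widehat w$. By (2),

$$\|z\|\le\rho\|\widehat w\|,\qquad\|(I-\widehat P)v\|\le\rho\|v\|\le\rho\|Av\|/a .$$

The residual $r=y-A\widehat w$ is orthogonal to $A\widehat V$, and $\|r\|\le\|y\|$. Take the inner product of the identity $Av=\xi-r-Az$ with $Av$:

$$\begin{aligned}\|Av\|^2&=\langle Av,\Pi\xi\rangle-\langle A(I-\widehat P)v,\,r\rangle-\langle Av,Az\rangle\\&\le\|Av\|\left(\|\Pi\xi\|+b\rho\|y\|/a+b\rho\|\widehat w\|\right).\end{aligned}$$

This bounds $\|Av\|$ by the bracket. The claim follows from $a\|\widehat w-w\|\le\|Av\|+b\|z\|$. □

### C.4 Proof of Theorem 4.2

Since $\mathbb E[\varepsilon^{(T)}u]=0$, the excess risk equals $\mathbb E_u\bigl[(u^\top(\widehat w_T-w_T))^2\bigr]$. So on $\mathcal E$ and the event of Assumption B.4, both errors satisfy

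$$\mathrm{Err}_d\le b^2\|\widehat w_d-w_d\|^2.\tag{3}$$

We now drop the subscript $d$. Condition on $H^\star$, which determines the projector $\Pi$ onto $AV$. Its rank is at most $k$. For an independent standard Gaussian vector $g$, averaging over $g$ and $\varepsilon$ in the two possible orders gives

$$\mathbb E\,e^{\|\Pi\varepsilon\|^2/(4\sigma^2)}=\mathbb E\,e^{g^\top\Pi\varepsilon/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{k/2}\le e^k .$$

By Markov's inequality, $\|\Pi\varepsilon\|^2\le4\sigma^2(k+t)$ except with probability $e^{-t}$. The same calculation with $(I,n,n)$ in place of $(\Pi,k,t)$ gives $\|\varepsilon\|\le3\sigma\sqrt n$ except with probability $e^{-n}$.

On these events, apply Lemma C.2 with $\xi=\varepsilon/\sqrt n$. Since $\|y\|\le L:=bK+3\sigma$,

$$a\|\widehat w-w\|\le2\sigma\sqrt{\frac{k+t}{n}}+\frac{bL}{a}\rho+2b\rho\|\widehat w\|.\tag{4}$$

Squaring and using (3) proves (1).

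In case (i), the last term of (4) is at most $\frac a2\|\widehat w-w\|+2bK\rho$, and we move its first part to the left side. In case (ii), the shortest minimizer satisfies $\|\widehat w\|\le\|y\|/\kappa\le L/\kappa$. Either way $\|\widehat w\|$ disappears from the bound. □

### C.5 Proof of Corollary 4.3

Under (i) or (ii), take $t=s\,n_d\delta_d$ in Theorem 4.2. Both $k/n_d$ and $\eta_W^2/\mathrm{gap}^2$ are at most $\delta_d$, which gives the displayed bound. The $O_p$ statement follows because $n_d\delta_d\ge1$.

In a fixed model, $\widehat W$ equals one nonrandom matrix on $\mathcal E$. Breaking eigenvector ties by a fixed rule, $\widehat B$ equals a nonrandom $B_0$ there. By the law of large numbers, the Gram matrix of $A_dB_0$ converges almost surely to $\Sigma=\mathbb E[B_0^\top uu^\top B_0]$. It also vanishes on $\ker\Sigma$ almost surely. Its nonzero eigenvalues, if any, therefore converge to those of $\Sigma$. So (ii) holds with a fixed $\kappa$ outside an event of probability $o(1)$. □

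### C.6 Proof of Proposition 4.4

Take $M=3$ and $k=1$, and let every sample and split consist of $n$ i.i.d. subjects. For $0\le\phi\le\pi/2$, let

$$W_\phi=\begin{pmatrix}0&\cos\phi&0\\\cos\phi&0&\sin\phi\\0&\sin\phi&0\end{pmatrix}.$$

Its eigenvalues are $1,0,-1$, and its leading eigenvector is $(\cos\phi,1,\sin\phi)^\top/\sqrt2$. Set $W^\star=W_0$ and $G^L=W_\phi$. Then $\mathrm{gap}=1$, and $\eta_W=\phi$ is admissible because $\|W_\phi-W_0\|=2\sin(\phi/2)$.

Let $h$ be a uniform random sign, let $\zeta\in[-1,1]$ be symmetric and independent of $h$, and put $u=(h,h,2\zeta-h)^\top/\sqrt2$. The true bridge feature is $h$, so Assumption B.4 holds with $a=1$ and $b=3$. On $\mathcal E$ the learned feature is $ph+q\zeta$, where

$$p=(1+\cos\phi-\sin\phi)/2,\qquad q=\sin\phi .$$

Take $\theta^\star=\beta^\star=1$ and $\gamma^\star=0$, so that each response is $h+\varepsilon$. Unless stated otherwise, $\varepsilon$ is an independent standard Gaussian and $\zeta$ is a uniform sign.

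Use the coordinates of $u$ as raw variables, with noiseless anchor scores, and let all families pass the deterministic test. The gate in [GB] requires a large absolute feature–response covariance in each domain and a small difference of feature means. In the examples below these covariances are at least $1/\sqrt2$ and all means are zero. Estimate the scores by absolute values of the corresponding sample averages, whose summands are uniformly sub-Gaussian. Assumption B.2 then holds with thresholds $1/2$, $\Delta_F=1/10$ and $\mathcal M^\star=\{1,2,3\}$. Thus $\mathbb P(\mathcal E)\to1$, and it suffices to study the fits with $\widehat W=W_\phi$.

**Case 1: Bounded $n_d\delta_d$.** Let $\phi=0$. Each fitted coefficient is $1+n^{-1}\sum_ih_i\varepsilon_i$, so $n\,\mathrm{Err}_d$ has the $\chi_1^2$ distribution. Since $n\delta_d\le3$, the bound fails with probability at least $\mathbb P(\chi_1^2>3C)-o(1)$.

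**Case 2: A degenerating learned design.** Let $\phi=\pi/2$, so the learned feature is $\zeta$. In the source let $|\zeta|=n^{-3}$. In the target let $|\zeta|=1$ with probability $n^{-2}$, and $|\zeta|=n^{-2}$ otherwise.

With probability at least $1-1/n$, every target training subject has $|\zeta|=n^{-2}$. Given such features, the source and target coefficients $\widehat\theta$ and $\widehat\alpha$ are Gaussian with variances $n^5$ and $n^3$. Moreover,

$$\sqrt{\mathrm{Err}_S}\ge n^{-2}|\widehat\theta|-1,\qquad\mathrm{Err}_T=1+\widehat\alpha^2\,\mathbb E\zeta^2\ge(\widehat\alpha/n)^2 .$$

Both $n^{-2}\widehat\theta$ and $\widehat\alpha/n$ are conditionally Gaussian with variance $n$. Both errors therefore diverge in probability, while $\delta_S$ and $\delta_T$ stay bounded.

**Case 3: Noise correlated with features outside the bridge.** Let $\phi=n^{-1/3}$ and $\varepsilon^{(T)}=-\zeta$. This noise is centered and sub-Gaussian given $h$, and the oracle risk is $1$. Every predictor linear in the learned feature has excess risk at least

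$$\min_\alpha\mathbb E\bigl(h-\zeta-\alpha(ph+q\zeta)\bigr)^2-1=\frac{2pq}{p^2+q^2}\sim2n^{-1/3}.$$

Since $\delta_T\sim n^{-2/3}$, the bound fails, although $n\delta_T\to\infty$ and (i) holds for large $n$. □
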